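\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\x}{\vec x}
\newcommand{\w}{\vec w}
\newcommand{\z}{\vec z}
\newcommand{\ws}{\vec w^\ast}
\newcommand{\hy}{\hat y}
\newcounter{alg}
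\newcommand{\algbox}[3]{\begin{figure}[ht]\centering\refstepcounter{alg}\label{#1}%
\fbox{\parbox{5.8in}{#3}}\par\smallskip{\small Algorithm \thealg: \emph{#2}}\end{figure}}

\title{Optimal Regret in Polynomial Time\\ for Contextual Bandits with Monotone Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-arm contextual bandits in which the expected reward of an arm is a
nondecreasing Lipschitz function (the link) of a hidden linear score of its
$d$-dimensional context. We give a polynomial-time algorithm with regret
$\widetilde O(d^{1/3}(kT)^{2/3})$ against the best arm of every round. The contexts may be
adversarial, the link is unknown, and its slope may vanish. The previous efficient rate
without a bound on the slope was $T^{3/4}$, for a known link.

Under a subexponential hardness assumption for Learning Parity with Noise, we show that our
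bound is optimal for polynomial-time algorithms, jointly in $d$, $k$ and $T$, up to an
arbitrarily small power of $T$. This holds even for i.i.d.\ contexts and a known ReLU link,
where exponential time suffices for regret $\widetilde O(\sqrt{dkT})$. We also determine the
optimal efficient regret for known links of slope at least $1/\kappa$, where $\kappa\ge k$.
Finally, for the Massart bandits of Diakonikolas, Kontonis, Tzamos and Zarifis, we raise the
gain over random play from $(1-1/k)\Delta$ per round to the optimal $(k-1)\Delta/2$, which
answers their open question.
\end{abstract}

\section{Introduction}

In a contextual bandit problem, the learner repeatedly sees $k$ contexts, picks one, and
observes only the reward of its choice. Suppose that contexts with a higher linear score
have a higher expected reward. The best policy is then a linear ranking, and the problem is
statistically tractable. Finding a good policy in polynomial time is a different matter,
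since the natural estimation problems are not convex.

\paragraph{Massart Bandits}
Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ24} looked for efficient algorithms
that use this monotonicity and no parametric model of the rewards. They extended online
classification with Massart noise as follows.

\begin{definition}[Massart Bandits \cite{DKTZ24}]\label{def:massart}
Fix $\gamma,\Delta,M>0$ and an unknown unit vector $\ws\in\R^d$. In each round the adversary
picks contexts $\x_1,\dots,\x_k$ in the unit ball, with
$|\ws\cdot(\x_i-\x_j)|\ge\gamma$ for $i\ne j$. It also picks a distribution of rewards on
$[0,M]^k$ whose means satisfy $\mu_i-\mu_j\ge\Delta$ whenever $\ws\cdot\x_i>\ws\cdot\x_j$.
The learner sees the contexts, picks an arm, and observes its reward.
\end{definition}

Their algorithm earns $(1-1/k)\Delta T-O(T^{5/6})$ more than uniformly random play,
suppressing the other parameters in the error term. The best arm may earn far more than
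this, and they asked whether the bound can be improved for $k>2$.

Matching the best arm is too much to expect in this generality. For two arms it includes
learning Massart halfspaces to optimal error, which is hard for Statistical Query algorithms
\cite{DK22,NT22}. In the hard instances, the map from scores to expected rewards changes
from one round to the next. We will mostly study the semi-parametric model in which this map
is unknown but fixed.

\begin{definition}[Bandits with a Monotone Link]\label{def:link}
Fix $B\ge1$, an unknown $\ws\in\R^d$ with $\|\ws\|_2\le B$, and a nondecreasing
$1$-Lipschitz link $\phi:\R\to\R$. At round $t=1,\dots,T$:
\begin{enumerate}
\item The adversary, who knows the past, picks contexts $\x_{t,1},\dots,\x_{t,k}$ in the unit
ball and draws rewards in $[0,1]$ with conditional means $\mu_{t,i}=\phi(\ws\cdot\x_{t,i})$.
\item The learner sees the contexts, picks an arm $\alpha_t$, and observes its reward.
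\end{enumerate}
The regret is $R(T)=\E\sum_{t=1}^T(\max_i\mu_{t,i}-\mu_{t,\alpha_t})$. An algorithm is
\emph{efficient} if it runs in time $\poly(d,k,T,B)$.
\end{definition}

\paragraph{Generalized Linear Bandits}
When $\phi$ is known, this is the generalized linear bandit of \cite{FCGS10}. The standard
algorithms \cite{FCGS10,LLZ17} have regret $\widetilde O(\kappa\,\poly(d)\sqrt T)$, where
$1/\kappa$ is a lower bound on the slope of $\phi$. The constant $\kappa$ is exponential in
$B$ for a sigmoid and infinite for a ReLU. It can be removed from the leading term for
logistic rewards \cite{FACF20}, whose variance is small wherever the link is flat.

Statistically, $\kappa$ is not needed for any link. The reduction of Foster and Rakhlin
\cite{FR20}, applied to exponential weights on a net of the ball, has regret
$\widetilde O(\sqrt{dkT})$ in exponential time. In polynomial time, and for $B=1$, they obtain
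$\widetilde O(\kappa\sqrt{dkT})$ and the dimension-free bound $O(\sqrt k\,T^{3/4})$. To our
knowledge, $3/4$ is the best exponent known for efficient algorithms and general links.
Unknown links have been studied in offline regression \cite{KS09,KKKS11,HTY25} and in bandits
with stochastic contexts \cite{KLY25}. This leaves the following question.
\begin{center}
\emph{What is the best regret that an efficient algorithm can guarantee when the rewards are
monotone?}
\end{center}

\subsection{Our Results}

Our main algorithm competes with the best arm without knowing the link. It needs no margin, no
reward gap and no bound on the slope. Throughout, $L=\log_2(2BT)$.

\begin{theorem}[Unknown Monotone Link]\label{thm:main}
In the setting of Definition~\ref{def:link}, there is an efficient algorithm that does not
know $\phi$ and has regret
$R(T)=O\big(L^3\,d^{1/3}(kT)^{2/3}\big)$.
\end{theorem}

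The regret depends only logarithmically on $B$, and so, by rescaling, on the Lipschitz constant
of the link. Our second result shows that the bound is optimal, under the following form of the
Learning Parity with Noise (LPN) assumption.

\begin{assumption}[LPN]\label{ass:lpn}
There is a constant $\eta\in(0,1/2)$ such that the following holds for every constant $C$ and
all large $n$. Let $\vec s\in\F_2^n$ be uniform. No randomized circuit of size $2^{C\sqrt n}$
distinguishes, with advantage $1/C$, independent samples
$(\vec u,\langle\vec u,\vec s\rangle+\mathrm{Ber}(\eta))$ with uniform $\vec u\in\F_2^n$ from
uniformly random pairs.
\end{assumption}

Hardness $2^{\omega(\sqrt n)}$ for LPN is used in cryptography \cite{YZ16}. The best known
attack takes time $2^{O(n/\log n)}$ \cite{BKW03}.

\begin{theorem}[Computational Lower Bound]\label{thm:lower}
Suppose that Assumption~\ref{ass:lpn} holds. Fix $c\in(0,1)$ and an efficient algorithm, and
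let $T$ be large enough. Let $d\ge T^c$ and $k\ge2$ satisfy $dk^2\le T$, and let
$\kappa\in\{k,\dots,T\}\cup\{\infty\}$. There is an instance with i.i.d.\ contexts, Bernoulli
rewards, $B=\sqrt d$ and the known link $\phi(s)=\frac12+\max(s,s/\kappa)$ on which
\[
R(T)\ \ge\ T^{-c}\,\min\big\{\sqrt{\kappa dkT},\ d^{1/3}(kT)^{2/3}\big\}.
\]
\end{theorem}

The condition $dk^2\le T$ just says that $d^{1/3}(kT)^{2/3}\le T$. The case $\kappa=\infty$ is
the ReLU, and it matches Theorem~\ref{thm:main}. The first term of the minimum is tight as well,
by a small refinement of \cite{FR20}.

\begin{proposition}\label{prop:kappa}
If $\phi$ is known, can be evaluated efficiently, and satisfies
$\phi(s)-\phi(s')\ge(s-s')/\kappa$ for $s\ge s'$, then an efficient algorithm has regret
$O(\sqrt{\kappa dkTL})$.
\end{proposition}

\begin{remark}[Information-Theoretic vs Efficient Regret]
For known links, in the range of Theorem~\ref{thm:lower}, efficiency multiplies the statistical
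bound $\sqrt{dkT}$ by $\min\{\sqrt\kappa,(kT/d)^{1/6}\}$, up to an arbitrarily small power of
$T$. Thus the dependence on $\kappa$ is forced by computation. Moreover, in the worst case,
knowing the link does not help an efficient learner.
\end{remark}

Our last result returns to Definition~\ref{def:massart} and answers the question of
\cite{DKTZ24}.

\begin{theorem}[Massart Bandits]\label{thm:massart}
In the setting of Definition~\ref{def:massart}, there is an algorithm that takes
$O(dk+k\log k)$ time per round and whose expected reward exceeds that of uniformly random play
by at least
\[
\frac{k-1}{2}\,\Delta T-7k\,(\Delta M^2/\gamma^2)^{1/3}\,T^{2/3}.
\]
\end{theorem}

The leading term is $k/2$ times larger than that of \cite{DKTZ24}. It is optimal: when the means
form an arithmetic progression with step $\Delta$, the best arm itself gains $(k-1)\Delta/2$.
The exponent $2/3$ is optimal too.

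\begin{corollary}\label{cor:exponent}
Suppose that Assumption~\ref{ass:lpn} holds, and fix $c>0$ and $k\ge2$.
(i) No efficient algorithm has regret $\poly(d)\,T^{2/3-c}$ for the known link
$\frac12+\max(s,0)$ with $B=1$.
(ii) No polynomial-time algorithm for Massart bandits with $M=1$ guarantees a gain of
$\frac{k-1}2\Delta T-\poly(d,1/\gamma,1/\Delta)\,T^{2/3-c}$ over random play.
\end{corollary}

\paragraph{Techniques}
To find arms that are worse than the best by about $g$, we can afford to ignore prediction errors
below $g$. We prove Theorem~\ref{thm:main} through an online regression algorithm whose errors
\emph{in excess of} $g$ sum to $\widetilde O(\sqrt{dn/g})$ over $n$ examples. Simply discretizing
the link into steps of height $g$ would add a bias of $gn$, which is too large.

The algorithm makes forecasts against which no member of a family of bettors can profit. This is
defensive forecasting \cite{FV98,VTS05}, in the form used for online multicalibration
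\cite{GJNPR22}. Our bettors run the reweighted Leaky-ReLU loss of \cite{DKTZ24} on the residuals,
with continuous exponential weights in place of gradient descent. The main observation is the
following. Among the rounds whose forecast lies in a given interval, monotonicity makes the
residuals satisfy a Massart condition outside a slab. The width of the slab is unknown, but the
loss is homogeneous, so only the analysis needs it. Each bettor accounts for most of its rounds and
hands the rest to a bettor with twice the leakage, in the spirit of outlier removal \cite{DV04}.
Deducing accuracy from calibration is an idea from the work on multicalibration and omniprediction
\cite{GHKRS23,HTY25}, and calibration against thresholds is used in \cite{OKK25}.

The lower bound has one safe arm and $k-1$ risky arms that are rarely good, as in apple tasting
\cite{HLL00}. It is motivated by the Statistical Query lower bound of \cite{DDKWZ23}, which
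indicates that finding a noisy halfspace of mass $p$ efficiently takes about $1/p^2$ labels, not
$1/p$. We need such a statement for all efficient algorithms, which moreover choose the labels
they see. We write a conjunction as an average of parities, as in lower bounds for agnostic
learning \cite{Fel12}, and use a Reed--Solomon code to produce every long parity from one LPN
secret. LPN was used to show hardness of exploration, in block MDPs, in \cite{GMR24}.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$. A power of two is a number $2^i$ with
$i\in\mathbb Z$. A dyadic interval is an interval $[ih,(i+1)h)\subseteq[0,1)$ with $i$ an integer
and $h$ a power of two. Constants in $O(\cdot)$ are absolute, except in Section~\ref{sec:lower}.
The running times of our algorithms count arithmetic operations.

\section{Online Regression with an Unknown Link}\label{sec:reg}

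In each of $T$ rounds, an adaptive adversary either skips the round or presents $\x_t$ with
$\|\x_t\|_2\le1$. The learner draws a forecast $\hy_t$ and then sees $y_t\in[0,1]$. Given
everything so far, including $\hy_t$, the mean of $y_t$ is $\mu_t=\phi(s_t)$, where
$s_t=\ws\cdot\x_t$. We let $n$ be the number of rounds that are not skipped, and put
$e_t=\mu_t-\hy_t$.

\begin{theorem}\label{thm:reg}
Let $\eps\in[1/T,2^{-7}]$ be a power of two. Algorithm~\ref{alg:reg} runs in time $\poly(d,T,B)$
and, for every power of two $g\in[\eps,1]$, satisfies
\[
\E\sum_t(|e_t|-g)_+=O\Big(L\eps\E[n]+\frac{dL^4}{g\eps}\Big).
\]
\end{theorem}

We use two standard facts. Recall that linear images of log-concave distributions are log-concave.

\begin{fact}[\cite{Bor74}]\label{fact:tail}
There is $c_0>0$ such that every nonzero log-concave real random variable $u$ satisfies
$\E\exp(c_0|u|/\E|u|)\le2$.
\end{fact}

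\begin{fact}[\cite{LV06}]\label{fact:sample}
Given evaluation access to a convex $G$-Lipschitz function $F$ on a ball of radius $R$ in $\R^d$,
one can sample within total variation distance $\zeta$ of the density proportional to $e^{-F}$ in
time $\poly(d,GR,1/\zeta)$.
\end{fact}

Forecasts lie in the grid $V=\{0,\eps,\dots,1-\eps\}$. There is one \emph{bettor} $(J,\Delta)$ for
each dyadic interval $J$ of length at least $\eps$ and each power of two $\Delta\in[128\eps,1]$.
Each bettor keeps a density $\nu$ on the ball of radius $2BT$ in $\R^{d+1}$, initially uniform. It
also owns several \emph{tests}. A test $f$ specifies a function $f_t:V\to[-1,1]$ in each round and
has a weight $Z_f$, initially $1$. The small absolute constant $c_1>0$ is fixed in
Claim~\ref{clm:ew}.

\algbox{alg:reg}{Online Regression with an Unknown Link}{
On receiving $\x_t$:
\begin{enumerate}
\item Each bettor samples points $\z\sim\nu$. With $u=\z\cdot(\x_t,1)$, it computes the empirical
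means $m_t$ of $u$ and $\sigma_t$ of $|u|$, and sets $\omega_t=1/(1+\sigma_t)$.
\item Bettor $(J,\Delta)$ is \emph{active at} $v\in V$ if $v\in J$ and every bettor $(J,\Delta')$
with $\Delta'<\Delta$ has $\sigma_t>1$. Its tests vanish where it is not active. Where it is active
they are
\[
f_t(v)=\omega_tm_t\qquad\text{and}\qquad
f_t(v)=\pm\,\omega_t\1\{v'\le v\le v''\}\quad(v',v''\in V).
\]
\item Let $F(v)=\sum_fZ_ff_t(v)$. If $F(0)\le0$, forecast $0$. Otherwise, if $F(1-\eps)\ge0$,
forecast $1-\eps$. Otherwise find $v$ with $F(v)>0\ge F(v+\eps)$ and draw
$\hy_t\in\{v,v+\eps\}$ so that $\E F(\hy_t)=0$.
\item Observe $y_t$. Multiply each $Z_f$ by $1+\eps(y_t-\hy_t)f_t(\hy_t)-\eps^2|f_t(\hy_t)|$.
\item Each bettor active at $\hy_t$ multiplies $\nu$ by $e^{-c_1\Delta\ell_t}$ and normalizes, where
\[
\ell_t(\z)=\omega_t\big(\Delta|u|-(y_t-\hy_t)u\big),\qquad u=\z\cdot(\x_t,1).
\]
\end{enumerate}}

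The losses $\ell_t$ are convex and $3$-Lipschitz, and $|u|=O(BT)$. By Fact~\ref{fact:sample} and
Hoeffding's inequality, polynomial time suffices to make $m_t$ and $\sigma_t$ accurate to within
$\eps$, except with conditional probability $1/(BT^2)$ for each bettor and round. We always have
$|m_t|\le\sigma_t$, so the tests take values in $[-1,1]$. There are $\poly(1/\eps)$ bettors and
tests, which gives the running time.

We first show that no test is correlated with the errors.

\begin{claim}\label{clm:test}
Every test $f$ satisfies
$\E\sum_te_tf_t(\hy_t)\le3\eps\E\sum_t|f_t(\hy_t)|+O(L/\eps)$.
\end{claim}
\begin{proof}
Condition on everything before Step 3. In each of the three cases,
$\E[(\mu_t-\hy_t)F(\hy_t)]\le\eps\E|F(\hy_t)|$. In the first two this holds because
$\mu_t\in[0,1]$. In the third, the left side equals $\E[(v-\hy_t)F(\hy_t)]$. Since
$|F|\le\sum_fZ_f|f_t|$, the sum $\sum_fZ_f$ is a positive supermartingale. By Jensen's inequality,
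each final weight has $\E\log Z_f=O(L)$. Write the factor in Step 4 as $1+a$. Then $|a|\le1/2$ and
$a^2\le2\eps^2|f_t(\hy_t)|$, and the claim follows from $\log(1+a)\ge a-a^2$.
\end{proof}

Now fix a bettor $(J,\Delta)$. We write $\sum'$ for a sum over the rounds in which it is active at
$\hy_t$, and $N_\Delta$ for the expected number of these rounds.

\begin{claim}\label{clm:ew}
For every fixed $\z^\ast$ with $\|\z^\ast\|_2\le BT$,
\[
\Delta\E\sum\nolimits'\omega_t\sigma_t\ \le\
\E\sum\nolimits'\ell_t(\z^\ast)+\Big(\frac\Delta{32}+5\eps\Big)N_\Delta+O(dL/\eps).
\]
\end{claim}
\begin{proof}
Let $\lambda=c_1\Delta$, and let $\nu_t$ be the density at the start of round $t$. If the estimates
of this round are accurate, then $|\ell_t|\le2|u|/\E_{\nu_t}|u|$. For $c_1\le c_0/4$,
Fact~\ref{fact:tail} then gives $\E_{\nu_t}[\ell_t^2e^{\lambda|\ell_t|}]\le C$ for an absolute
constant $C$. Set $c_1=\min\{c_0/4,1/(32C)\}$. Using $e^{-a}\le1-a+a^2e^{|a|}$, we get
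\[
\frac1\lambda\log\E_{\nu_t}e^{-\lambda\ell_t}\le-\E_{\nu_t}\ell_t+\frac\Delta{32}
\le-\Delta\omega_t\sigma_t+(y_t-\hy_t)\omega_tm_t+2\eps+\frac\Delta{32}.
\]
In a round with inaccurate estimates, the outer inequality fails by at most $O(BT)$. Such rounds
contribute $O(1)$ in expectation in total.

The left sides sum to $\lambda^{-1}\log\E_{\nu_1}\exp(-\lambda\sum'\ell_t)$. Restricting this
integral to the ball of radius $1/T$ around $\z^\ast$ shows that the sum is at least
$-\sum'\ell_t(\z^\ast)-3-\lambda^{-1}(d+1)\log(2BT^2)$. To finish, take expectations and apply
Claim~\ref{clm:test} to the test $\omega_tm_t$.
\end{proof}

To choose $\z^\ast$ we need an inverse of the link. Clip $\phi$ to $[0,1]$ on $[-B,B]$ and extend it
with slope $1$ outside this interval. This does not change any $\mu_t$. Define
$\psi(v)=\min\{s:\phi(s)=v\}$. Then
\begin{equation}\label{eq:psi}
\psi(v')-\psi(v)\ge v'-v\ \text{ for }v'\ge v,\qquad|\psi(v)|\le B+3\ \text{ for }v\in[-2,3].
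\end{equation}
Put $p_t=\psi(\hy_t)$. Monotonicity gives $e_t(s_t-p_t)\ge0$.

For $J=[v_0,v_0+h)$, let $n_J$ be the number of rounds with $\hy_t\in J$, and let
$Q_J=\eps\E[n_J]+dL/\eps$. Define the width $W_J=\psi(v_0+2h)-\psi(v_0-h)$ if $h>\eps$, and $W_J=0$
if $h=\eps$. The next lemma is the main step.

\begin{lemma}\label{lem:interval}
For every dyadic interval $J$ of length at least $\eps$,
\[
\E\sum_{t:\,\hy_t\in J}|e_t|\,\1\{|s_t-p_t|\ge W_J\}=O(LQ_J).
\]
\end{lemma}
\begin{proof}
Fix a bettor $(J,\Delta)$, and set
\[
a=\psi(v_0-2\Delta),\qquad b=\psi(v_0+h+2\Delta),\qquad
\xi_t=\frac{s_t-p_t}{b-a},\qquad\pi_t=\frac{p_t-a}{b-a}.
\]
In its active rounds, $\pi_t\in[0,1]$ and $e_t\xi_t=|e_t||\xi_t|$. If $|\xi_t|>1$, then
$s_t\notin[a,b]$, and so $|e_t|\ge2\Delta$. This is the Massart condition outside a slab. It implies
$\Delta|\xi_t|\le\Delta+e_t\xi_t/2$ in every active round.

Take $\z^\ast=(\ws,-a)/(64(b-a))$. By \eqref{eq:psi} we have $b-a\ge4\Delta$, and so
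$\|\z^\ast\|_2\le BT$. Since $\z^\ast\cdot(\x_t,1)=(\xi_t+\pi_t)/64$,
\[
64\E\sum\nolimits'\ell_t(\z^\ast)
=\E\sum\nolimits'\omega_t\big(\Delta|\xi_t+\pi_t|-e_t(\xi_t+\pi_t)\big)
\le2\Delta N_\Delta-\frac12\E\sum\nolimits'\omega_te_t\xi_t-\E\sum\nolimits'\omega_te_t\pi_t.
\]
The number $\pi_t$ is a fixed nondecreasing function of $\hy_t$. Writing
$\pi_t=\int_0^1\1\{\pi_t>\theta\}\,d\theta$ expresses $-\omega_t\pi_t$ as an average of tests. By
Claim~\ref{clm:test}, $-\E\sum'\omega_te_t\pi_t\le3\eps N_\Delta+O(L/\eps)$. We substitute into
Claim~\ref{clm:ew} and use $6\eps\le\Delta/16$ to obtain
\begin{equation}\label{eq:key}
\Delta\E\sum\nolimits'\omega_t\sigma_t+\frac1{128}\E\sum\nolimits'\omega_te_t\xi_t
\le\frac{\Delta N_\Delta}8+O(dL/\eps).
\end{equation}

Both sums on the left have nonnegative terms. The next bettor $(J,2\Delta)$ is active in those of
these rounds that have $\sigma_t>1$, and there $\omega_t\sigma_t>1/2$. Hence
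$2\Delta N_{2\Delta}\le\frac12\Delta N_\Delta+O(dL/\eps)$. The first bettor has
$\Delta N_\Delta=128\eps\E[n_J]$. By induction, and then by \eqref{eq:key} again, every bettor of $J$
satisfies
\begin{equation}\label{eq:two}
\Delta N_\Delta=O(Q_J),\qquad\E\sum\nolimits'\omega_te_t\xi_t=O(Q_J).
\end{equation}
We now show that every bettor of $J$ satisfies
\begin{equation}\label{eq:one}
\E\sum\nolimits'\omega_t|e_t|\,\1\{|s_t-p_t|\ge W_J\}=O(Q_J).
\end{equation}

\emph{Case $2\Delta\le h$.} Here $b-a\le W_J$. The indicator forces $|\xi_t|\ge1$, and
\eqref{eq:one} follows from \eqref{eq:two}.

\emph{Case $2\Delta>h$.} We prove \eqref{eq:one} without the indicator. Consider first the rounds with
$\pi_t\le1/2$. If $e_t>4\Delta$, then $\mu_t>v_0+h+2\Delta$, so $s_t>b$ and $\xi_t\ge1/2$. Thus
$(e_t)_+\le4\Delta+2e_t\xi_t$, and
\[
|e_t|=2(e_t)_+-e_t\le8\Delta+4e_t\xi_t-e_t.
\]
In the rounds with $\pi_t>1/2$, the inequality $e_t<-4\Delta$ similarly forces $s_t<a$ and
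$\xi_t\le-1/2$. There we get $|e_t|\le8\Delta+4e_t\xi_t+e_t$. Multiply by $\omega_t$ and sum. The terms
$8\Delta$ and $4e_t\xi_t$ contribute $O(Q_J)$ by \eqref{eq:two}. The terms $\mp e_t$ contribute
$O(Q_J)$ by Claim~\ref{clm:test}, since each of the two sets of rounds is given by an interval of
forecasts. This proves \eqref{eq:one}.

Finally, consider any round with $\hy_t\in J$. Either some active bettor of $J$ has $\sigma_t\le1$, and
so $\omega_t\ge1/2$, or the last bettor $(J,1)$ is active. Rounds of the first kind contribute
$O(LQ_J)$, by summing \eqref{eq:one} over the $O(L)$ values of $\Delta$. Rounds of the second kind
contribute at most $N_1=O(Q_J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Fix a dyadic interval $I=[v^-,v^+)$ of length $g$, and put $G(v)=\psi(v^+)-\psi(v)$. Call a dyadic
interval $J=[v_0,v_0+h)\subseteq I$ \emph{regular} if $W_J\le G(v_0+h)$. Intervals of length $\eps$ are
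regular. Starting from $I$, bisect irregular intervals until all pieces are regular.

We count the pieces. An irregular $J$ has
$G(v_0-h)=W_J+G(v_0+2h)>2G(v_0+2h)$. Fix $h$, and set aside the top two subintervals of $I$ of length
$h$. For the others, $[v_0-h,v_0+2h]$ lies in $[v^--h,v^+-h]$. On this range $G$ is decreasing, with
values in $[\eps,2B+6]$ by \eqref{eq:psi}. Almost every point lies in at most three of the enlarged
intervals, and $\log_2G$ drops by more than $1$ on each irregular one. So there are $O(L)$ irregular
intervals of each length, and $O(L^2)$ pieces in total. The pieces depend only on $\phi$ and $I$.

If $\hy_t$ lies in a regular piece $J$ and $\mu_t>v^+$, then $s_t-p_t\ge G(v_0+h)\ge W_J$. Summing
Lemma~\ref{lem:interval} over the pieces gives
\[
\E\sum_{t:\,\hy_t\in I}(\mu_t-v^+)_+=O\big(L\eps\E[n_I]+dL^4/\eps\big).
\]
The same bound holds for $(v^--\mu_t)_+$: use $G(v)=\psi(v)-\psi(v^-)$, and call $J$ regular if
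$W_J\le G(v_0)$. For $\hy_t\in I$ we have $(|e_t|-g)_+\le(\mu_t-v^+)_++(v^--\mu_t)_+$. The theorem
follows by summing over the $1/g$ choices of $I$.
\end{proof}

\section{Contextual Bandits with Monotone Rewards}\label{sec:bandits}

\subsection{A Fixed Unknown Link}

We eliminate arms in stages of increasing accuracy, as in \cite{Aue02}. Stage $r$ works at accuracy
$2^{-r}$, which multiplies the last term of Theorem~\ref{thm:reg} by $2^r$. The arms that reach this
stage are about $2^r$ times cheaper to explore, and the two factors cancel.

Let $q$ be the largest power of two that is at most $L(dk^2/T)^{1/3}$. We may assume $q\le2^{-7}$, since
otherwise Theorem~\ref{thm:main} is trivial. Let $\eps$ be the largest power of two that is at most
$q/k$. Then $k^2\le T$ and $\eps\ge T^{-1/2}/4\ge1/T$. Let $S=\log_2(1/q)-1$, so that $S=O(L)$ and
$\sum_{r=1}^Sq2^r<1$.

\algbox{alg:bandit}{Bandits with an Unknown Monotone Link}{
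Keep $S$ copies of Algorithm~\ref{alg:reg} with parameter $\eps$. In each round:
\begin{enumerate}
\item Draw $\beta\in[k]$ uniformly. Independently, select each stage $r\in[S]$ with probability $q2^r$,
and no stage with the remaining probability.
\item Let $A_1=[k]$. For $r=1,\dots,S$, get a forecast $\hy_{r,i}$ from copy $r$ for every $i\in A_r$
(Steps 1--3, which do not change its state), and let
\[
A_{r+1}=\big\{i\in A_r:\ \hy_{r,i}\ge\max\nolimits_{j\in A_r}\hy_{r,j}-2\cdot2^{-r}\big\}.
\]
\item If stage $r$ was selected and $\beta\in A_r$, play $\beta$. Complete Steps 4--5 of copy $r$ for
this arm, with the reward as the label.
\item Otherwise play any arm of $A_{S+1}$.
\end{enumerate}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a round and drop $t$ from the notation. Let
$X_r=\sum_{i\in A_r}(|\hy_{r,i}-\mu_i|-2^{-r})_+$, and let $i^\ast$ be the best arm of $A_r$. Every
$i\in A_r$ satisfies
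\[
\mu_{i^\ast}-\mu_i\le\hy_{r,i^\ast}-\hy_{r,i}+2\cdot2^{-r}+X_r.
\]
If $i^\ast\notin A_{r+1}$, apply this to the arm with the largest forecast. We see that in all cases
$\max_{A_{r+1}}\mu\ge\max_{A_r}\mu-X_r$. The same inequality shows that every $i\in A_{r+1}$ has
$\mu_{i^\ast}-\mu_i\le4\cdot2^{-r}+X_r$. Together these give
\[
\max_j\mu_j-\mu_i\le8\cdot2^{-r}+\sum_{r'=1}^SX_{r'}\qquad\text{for all $r\le S+1$ and $i\in A_r$.}
\]
Stage $r$ is selected with probability $q2^r$, and $2^{-S-1}=q$. Hence
$R(T)\le8q(S+1)T+\sum_r\E\sum_tX_{t,r}$.

Whether copy $r$ receives a label, and for which arm, is determined before it makes its forecasts. It
therefore runs in the protocol of Section~\ref{sec:reg}, with $\E[n]\le q2^rT$. The draws of Step 1 are
independent of the sets and forecasts of Step 2, so each arm of $A_r$ is labeled with probability
$q2^r/k$. Theorem~\ref{thm:reg} with $g=2^{-r}$ yields
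\[
\E\sum_tX_{t,r}=\frac k{q2^r}\,O\Big(L\eps\,q2^rT+\frac{2^rdL^4}\eps\Big)
=O\Big(LqT+\frac{dk^2L^4}{q^2}\Big)=O(LqT).
\]
Thus $R(T)=O(L^2qT)=O(L^3d^{1/3}(kT)^{2/3})$.
\end{proof}

\subsection{Massart Bandits}

The algorithm of \cite{DKTZ24} compares its favorite arm with each of the others. We compare
\emph{consecutive} arms of the current ranking, so that the gaps add up. Each comparison uses the
inverse-margin weight of the Perspectron \cite{CKST24}; see also \cite{DZ24}.

\begin{proof}[Proof of Theorem~\ref{thm:massart}]
Let $q=(M^2/(\Delta^2\gamma^2T))^{1/3}$. If $q\ge1$, the claimed gain is negative and random play
suffices. Otherwise let $G=6kM/(\gamma\sqrt q)$ and start from $\w=\vec0$.

In each round, number the arms so that $\w\cdot\x_1\ge\dots\ge\w\cdot\x_k$, and put
$\z_i=\x_i-\x_{i+1}$. With probability $1-q$, play arm $1$ and let $\hat{\vec r}=\vec0$. With
probability $q$, play a uniform arm $\beta$, let $\hat r_\beta$ be $k/q$ times its reward, and let the
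other entries of $\hat{\vec r}$ be zero. Then update $\w\gets\w-\vec g/(G\sqrt T)$, where
\[
\vec g=\sum_{i=1}^{k-1}\frac{k-i}k\,(\Delta-\hat r_i+\hat r_{i+1})\,\frac{\z_i}{\w\cdot\z_i+\gamma}.
\]

Let $D_i=\mu_i-\mu_{i+1}$ and $\theta_i=(\w-\ws)\cdot\z_i/(\w\cdot\z_i+\gamma)$. If
$\ws\cdot\z_i\ge\gamma$, then $\Delta-D_i\le0$ and $\theta_i\le1$. If $\ws\cdot\z_i\le-\gamma$, then
$\Delta-D_i\ge0$ and $\theta_i\ge1$. In both cases $(\Delta-D_i)\theta_i\ge\Delta-D_i$. Let $\bar\mu$ be
the average of the means. Conditionally on the past and the contexts,
\[
\E[\vec g]\cdot(\w-\ws)\ \ge\ \sum_{i=1}^{k-1}\frac{k-i}k(\Delta-D_i)
=\frac{k-1}2\Delta-(\mu_1-\bar\mu).
\]

Since $(k-1)\Delta\le M$, we have $\|\vec g\|_2\le M/\gamma+4kM/(q\gamma)$ in exploration rounds and
$\|\vec g\|_2\le M/\gamma$ in the others. So $\E\|\vec g\|_2^2\le G^2$. Expanding $\|\w-\ws\|_2^2$ along
the updates gives $\E\sum_t\vec g_t\cdot(\w_t-\ws)\le G\sqrt T$. The gain over random play is therefore
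\[
(1-q)\E\sum_t(\mu_{t,1}-\bar\mu_t)\ \ge\ \frac{k-1}2\Delta T-\frac{qk\Delta T}2-G\sqrt T.
\]
Substituting the value of $q$ completes the proof.
\end{proof}

\section{The Computational Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We take $T$ large in terms of $c$, $\eta$ and the
algorithm. Let $K=\min\{\kappa,(kT/d)^{1/3}\}$. Then $k\le K\le\sqrt T$, and our goal is
$R(T)\ge T^{-c}\sqrt{KdkT}$. Choose $\theta\in(0,1/2)$ with binary entropy $H(\theta)\le c/4$, so that also
$\theta\le c/4$. Set
\[
\Lambda=T^{c/2},\quad j=\lceil\log_2(K\Lambda)\rceil,\quad b=\lfloor\theta\log_2T\rfloor,\quad
m=\Big\lfloor\frac d{4\Lambda}\Big\rfloor,\quad\delta_0=\frac1j\sqrt{\frac{K^3m}{kT}}.
\]
We have $j\le\log_2T\le2^b$, $\ j2^b\le\Lambda$, $\ m\ge d/(8\Lambda)$ and
$2j\delta_0\le\Lambda^{-1/2}$. The number of subsets of $[j]$ of size less than $b$ is at most
$2^{H(\theta)\lceil\log_2T\rceil}\le2\sqrt\Lambda$.

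\paragraph{The Instances}
Let $n=b^2$. View $\vec s\in\F_2^n$ as a polynomial of degree less than $b$ over $\F_{2^b}$, and let
$P_1\vec s,\dots,P_j\vec s\in\F_2^b$ be its values at $j$ distinct points. The maps $P_i$ are
$\F_2$-linear, and any $b$ of the values determine $\vec s$.

Fix a power of two $\delta\le\delta_0$, and draw independent uniform secrets
$\vec s_1,\dots,\vec s_m\in\F_2^n$. We use one coordinate $0$ and one coordinate for each
$(h,i,a)\in[m]\times[j]\times\F_2^b$. This makes at most $d$ coordinates, and the remaining ones are zero.
Let
\[
w^\ast_0=2j\delta,\qquad w^\ast_{h,i,a}=2j\delta\,(-1)^{\langle a,P_i\vec s_h\rangle},
\]
so that $\|\ws\|_2\le2j\delta\sqrt d\le\sqrt d$.

Each round has a uniformly random \emph{type} $h\in[m]$. Arm $1$ is \emph{safe}. Its context is
$\vec e_0/(4j)$, so its mean reward is $(1+\delta)/2$. The other arms are \emph{risky}. For each of them,
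independently, draw uniform $a_1,\dots,a_j\in\F_2^b$ and $\chi_1,\dots,\chi_j\in\{\pm1\}$, and use the context
\[
\x=\frac1{2j}\Big(\sum_{i=1}^j\chi_i\vec e_{h,i,a_i}-(j-1)\vec e_0\Big).
\]
With $z_i=\chi_i(-1)^{\langle a_i,P_i\vec s_h\rangle}$, its score is $\delta(\sum_iz_i-j+1)$. Call the arm
\emph{good} if all $z_i=1$, which has probability $2^{-j}$, and \emph{bad} otherwise. A good arm has mean
$\frac12+\delta$. A bad arm has mean in $[\frac12-2j\delta/\kappa,\frac12]$. All rewards are Bernoulli.

The next claim produces risky arms with almost correct labels, without knowing the secret. Let
$\rho=1-2\eta$.

\begin{claim}\label{clm:sample}
One sample $(\vec u,y)\in\F_2^n\times\F_2$ can be mapped in time $\poly(\log T)$ to a uniform pair
$(a,\chi)$ and a label $\tau\in\{\pm1\}$, with the following properties. If the sample is uniform, then
$\tau$ is uniform and independent of $(a,\chi)$. If it is an LPN sample with secret $\vec s_h$, then
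\[
\big|\rho^{-1}\E[\tau\mid a,\chi,\vec s_h]-\1\{\text{the arm is good}\}\big|\le\frac2{K\sqrt\Lambda}.
\]
\end{claim}
\begin{proof}
Draw $\chi$ and a set $S\subseteq[j]$ uniformly. If $|S|<b$, draw $a$ and $\tau$ uniformly. Otherwise the
map $\vec s\mapsto(P_i\vec s)_{i\in S}$ is injective, so its transpose is surjective. Draw $a$ uniformly
subject to $\sum_{i\in S}P_i^\top a_i=\vec u$, and put $\tau=(-1)^y\prod_{i\in S}\chi_i$.

Since $\vec u$ is uniform, $(a,\chi)$ is uniform for each $S$, and hence independent of $S$. This settles the
uniform case. For an LPN sample and $|S|\ge b$, the label is $\prod_{i\in S}z_i$ times an independent sign of
mean $\rho$. Thus
\[
\rho^{-1}\E[\tau\mid a,\chi,\vec s_h]=2^{-j}\sum_{|S|\ge b}\ \prod_{i\in S}z_i.
\]
The same expression over all $S$ equals $\prod_i\frac{1+z_i}2$, the indicator of a good arm. At most
$2\sqrt\Lambda$ sets are missing, and $2^{-j}\le1/(K\Lambda)$.
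\end{proof}

\begin{lemma}\label{lem:hard}
Under Assumption~\ref{ass:lpn}, an algorithm that runs in time $\poly(T)$ has regret at least
$\delta kT/(64K\Lambda)$ on these instances, on average over the secrets.
\end{lemma}
\begin{proof}
Pick a type $h$ uniformly. Let $G$ be the number of rounds of type $h$ that contain a good arm. It is
binomial with mean $\Gamma=\frac Tm(1-(1-2^{-j})^{k-1})$. Since $k2^{-j}\le1$ and $2^{-j}\ge1/(2K\Lambda)$,
\[
\frac{kT}{8K\Lambda m}\le\Gamma\le\frac{kT}{K\Lambda m},
\qquad\text{and so}\qquad\Gamma\ge\frac{kT}{2Kd}\ge\frac{K^2}2\ge2.
\]
Let $N=\lceil\Gamma\rceil+1\le2\Gamma$. A \emph{pull} will mean a play of a risky arm in a round of type
$h$. Let $Y$ be the number of good arms among the first $N$ pulls, or among all pulls if there are fewer.
Suppose that the lemma fails. Then the regret is less than $m\delta\Gamma/8$.

\emph{Small regret forces good pulls.} Let $U$ be the number of bad pulls plus the number of rounds of type
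$h$ in which a good arm exists but none is played. The regret in rounds of type $h$ is at least $\delta U/2$,
so $\E U\le\Gamma/4$. Moreover,
\[
Y\ge\min(G,N)-U\ge G-\frac{G^2}{4N}-U.
\]
As $\E G^2\le\Gamma+\Gamma^2\le\Gamma N$, we get $\E Y\ge\Gamma/2\ge N/4$.

\emph{The distinguisher.} It picks $h$, draws the secrets of the other types, and runs the algorithm. It
simulates the safe arm and the rounds of other types exactly. It generates each risky arm of type $h$ from a
fresh sample by Claim~\ref{clm:sample}. If that arm is pulled, the reward is Bernoulli with mean
$\frac12+\delta\tau/\rho$, which lies in $[0,1]$ because $\delta=o(1)$. The simulation stops after $N$ pulls
or $T$ rounds. Let $X\in[-1,1]$ be the sum of the labels of the pulled arms, divided by $N$. The distinguisher
accepts with probability $(1+X)/2$.

The algorithm chooses each arm before seeing anything about its label. So $\E X=0$ for uniform samples. For
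LPN samples, Claim~\ref{clm:sample} gives $\E X\ge\rho\,(\E_{\rm sim}[Y]/N-o(1))$, where $\E_{\rm sim}$ refers
to the simulation with the LPN secret as $\vec s_h$.

\emph{The simulation is close to the true instance.} Compare the two joint laws of $h$, the secrets, and the
contexts, actions and rewards up to the stopping time. They differ only in the conditional means of at most
$N$ Bernoulli rewards. These means lie in $[1/4,3/4]$ and differ by at most
$2\delta/(K\sqrt\Lambda)+2j\delta/\kappa\le3j\delta/K$. For means $p,p'$ in this range, the Kullback--Leibler
divergence is at most $6(p-p')^2$. By the chain rule, the divergence between the two laws is at most
\[
54N\,\frac{j^2\delta^2}{K^2}\le\frac{108\,kT}{K\Lambda m}\cdot\frac{Km}{kT}=\frac{108}\Lambda=o(1).
\]
By Pinsker's inequality, $\E_{\rm sim}[Y]/N\ge1/4-o(1)$. The advantage is thus at least $\rho/8-o(1)$.

Rounding all probabilities to $O(\log T)$ bits changes the advantage by $o(1)$. With the parameters
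hard-wired, the distinguisher is a circuit of size $\poly(T)=2^{O(b)}=2^{O(\sqrt n)}$. For large $T$ this
contradicts Assumption~\ref{ass:lpn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\delta\ge\delta_0/2$ in Lemma~\ref{lem:hard}, and fix secrets whose regret is at least the average. The
contexts are then i.i.d., and for large $T$,
\[
R(T)\ge\frac{\sqrt{KmkT}}{128\,j\Lambda}\ge\frac{\sqrt{KdkT}}{\Lambda^2}=T^{-c}\sqrt{KdkT}.\qedhere
\]
\end{proof}

The proofs of Proposition~\ref{prop:kappa} and Corollary~\ref{cor:exponent} are in Appendix~\ref{app}.

\section{Conclusions and Open Problems}
We showed that an efficient learner can compete with the best arm under any fixed monotone Lipschitz link,
with regret $\widetilde O(d^{1/3}(kT)^{2/3})$. Under an LPN assumption this is essentially optimal, even when
the link is known. For Massart bandits we found the optimal gain over random play and, under the same
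assumption, the optimal exponent of the error term.

Algorithm~\ref{alg:reg} samples from many log-concave distributions and is not practical. It would be useful
to get the same regret in $\poly(d,k,L)$ time per round. Our lower bound is tight in $d$ for $B=\sqrt d$, and
the best dependence on $d$ for $B=1$ remains open. We also do not know whether polynomial hardness of LPN
suffices for Theorem~\ref{thm:lower}.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:kappa}}

\begin{fact}[\cite{AL99,FR20}]\label{fact:igw}
Given $\hat{\vec y}\in[0,1]^k$ and $\lambda>0$, play each arm $i$ other than a fixed maximizer with
probability $1/(k+\lambda(\max_j\hy_j-\hy_i))$, and the maximizer with the remaining probability. For every
$\vec\mu\in[0,1]^k$, the chosen arm $\alpha$ satisfies
$\E[\max_i\mu_i-\mu_\alpha]\le2k/\lambda+(\lambda/4)\E(\hy_\alpha-\mu_\alpha)^2$.
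\end{fact}

We combine this rule with the Online Newton Step \cite{HAK07}, projecting onto a slab as in \cite{LACL16}.
Start from $\w_1=\vec0$ and $A_0=I/B^2$. The forecast for a context $\x$ is $\phi(\w_t\cdot\x)$, clipped to
$[0,1]$. Let $\x_t$, $\hy_t$, $y_t$ and $\mu_t$ be the context, forecast, reward and mean of the played arm.
Let $\vec v_t$ be the projection of $\w_t$, in the norm of $A_{t-1}$, onto the slab
$\{\w:\phi(\w\cdot\x_t)\in[0,1]\}$. The slab contains $\ws$, and $\phi(\vec v_t\cdot\x_t)=\hy_t$. Update
\[
A_t=A_{t-1}+\x_t\x_t^\top/\kappa,\qquad\w_{t+1}=\vec v_t-(\hy_t-y_t)A_t^{-1}\x_t.
\]
With $\xi_t=(\vec v_t-\ws)\cdot\x_t$, we have
\[
\|\w_{t+1}-\ws\|_{A_t}^2\le\|\w_t-\ws\|_{A_{t-1}}^2+\xi_t^2/\kappa-2(\hy_t-y_t)\xi_t+\x_t^\top A_t^{-1}\x_t.
\]
The two bounds on the slope give $2(\hy_t-\mu_t)\xi_t\ge\xi_t^2/\kappa+(\hy_t-\mu_t)^2$. Also,
$\x_t^\top A_t^{-1}\x_t\le\kappa\log(\det A_t/\det A_{t-1})$. Summing and taking expectations,
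\[
\E\sum_t(\hy_t-\mu_t)^2\le1+\kappa d\log(1+TB^2)=O(\kappa dL).
\]
Fact~\ref{fact:igw} with $\lambda=\sqrt{kT/(\kappa dL)}$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:exponent}}

Use the instances of Section~\ref{sec:lower} with a small constant $c'$ in place of $c$, and with
$\kappa=\infty$ and $d=\lceil T^{c'}\rceil$. Then $K=(kT/d)^{1/3}$ and $\delta_0=\sqrt{m/d}/j$. Let $\delta$ be
the largest power of two that is at most $\delta_0/\sqrt d$. We have $\|\ws\|_2\le1$ and
$\delta\ge T^{-O(c')}$. Lemma~\ref{lem:hard} gives regret at least $T^{2/3-O(c')}$. Choosing $c'$ small, in
terms of $c$ and the degree of the polynomial, proves (i).

For (ii), take these instances with two arms. The two means differ by exactly $\Delta=\delta/2$, in the order of
the scores. After normalizing $\ws$, the scores differ by at least $\gamma=1/(4j\sqrt d)$. So these are Massart
bandits with $d,1/\gamma,1/\Delta\le T^{O(c')}$. The best arm gains exactly $\Delta/2$ per round over random
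play, and the claim for two arms follows as in (i).

For $k$ arms, let $\x$ and $\x'$ be the two contexts and put $\lambda_i=(i-1)/(k-1)$. Give arm $i$ the context
$\lambda_i\x+(1-\lambda_i)\x'$. Its reward is that of $\x$ with probability $\lambda_i$, and that of $\x'$
otherwise. This is a Massart bandit with parameters $\gamma/(k-1)$ and $\Delta/(k-1)$. It can be simulated with
one play of the two-arm instance per round, and it has the same value of random play. Its target gain is again
$\frac{k-1}2\cdot\frac\Delta{k-1}=\Delta/2$ per round. An algorithm for $k$ arms would therefore give one for two
arms. \qed

\end{document}
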